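\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\load}{\operatorname{load}}

\title{Krylov sliding: separate oracle complexities\\ for every function of a sum of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Our goal is to determine which computations admit gradient sliding, and to what extent. We consider the approximation of $\varphi(A_1+\cdots+A_m)v$, where $\varphi$ is an arbitrary continuous function, $m$ is fixed, and each matrix $0\preceq A_i\preceq L_iI$ has its own matrix--vector oracle. We show that the number of products with $A_i$ needed by a deterministic method is the least degree of a rational approximation of $\varphi$ whose poles stay at distance $L_i$ from the spectral interval. The lower bound holds even if all other matrices are known, and a single Krylov sliding method attains all $m$ bounds together. These statements hold up to polylogarithmic factors in the counts and a polynomial factor in the accuracy. As applications, we obtain nearly tight separate complexities for matrix exponentials, inverse square roots, spectral filters, and the iterates of the gradient method and of Nesterov's method. We also prove that sliding is essentially impossible for wave propagation and undamped momentum.
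\end{abstract}

\section{Introduction}

In this paper, we determine how many oracle calls can be skipped when a function is applied to a sum of matrices. The problem is to approximate
\begin{equation}\label{eqProblem}
\varphi(H)v,\qquad H:=A_1+\cdots+A_m,\qquad 0\preceq A_i\preceq L_iI,\qquad \|v\|=1.
\end{equation}
Here $m\ge2$ is fixed, $0<L_1\le\cdots\le L_m$, $\Lambda:=\sum_iL_i$, and $\varphi:[0,\Lambda]\to[-1,1]$ is continuous. The real symmetric matrix $A_i$ is available through products $q\mapsto A_iq$, that is, through gradients of the convex quadratic $q^TA_iq/2$. The choice $\varphi(x)=\mu/(\mu+x)$ amounts to minimizing a strongly convex sum of quadratics. Other choices give the iterates of fixed-step first-order methods, gradient flows, Gaussian samples, spectral projections and solutions of wave equations. The term with the smallest norm is often the most expensive one. Examples are the data-fitting term in image reconstruction \cite{LO} and the exchange operator in electronic structure calculations \cite{LL}.

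For minimization, such an imbalance can be fully exploited. Building on \cite{Lan}, Lan and Ouyang \cite{LO} showed that a $\mu$-strongly convex sum of two smooth convex functions can be minimized with
\begin{equation}\label{eqAGS}
\cO\Big(\sqrt{L_1/\mu}\,\log\frac1\eps\Big)\quad\text{and}\quad \cO\Big(\sqrt{L_2/\mu}\,\log\frac1\eps\Big)
\end{equation}
gradients of the two terms. They proposed to study complexity with a separate oracle for each term. Their result has since been extended to several terms and monotone operators \cite{KB}, to H\"older smoothness \cite{NG}, and to unknown parameters \cite{WOZL}. All these works concern minimizers or saddle points.

For a general $\varphi$ and a single matrix, the complexity is governed by polynomial approximation \cite{NY,Chewi,DEM}. For a sum, one can approximate $\varphi$ by a rational function \cite{HHT,EH,Guttel} and solve each shifted system by a sliding or preconditioned method. This works well when few poles are needed. In general it leaves two difficulties. It multiplies the cost in the large terms by the number of poles, and it does not tell us whether another method could use the small terms less often. Such a method might be expected to exist. Multiple time stepping is designed to evaluate weak forces rarely \cite{GSS}, and a quantum algorithm can apply $e^{\mathrm itH}$ with about $tL_1$ uses of $A_1$, however large the other terms are \cite{LW}. Two questions therefore arise. What is the complexity of \eqref{eqProblem} in each oracle? Can these complexities always be attained together?

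We answer both questions. A \emph{method} is deterministic, works in every dimension, and chooses its products adaptively. All other computation is free. Let $Q_i(\varphi,\eps)$ be the least number of products with $A_i$ that guarantees error at most $\eps$ in \eqref{eqProblem} when all the other matrices are given explicitly. Define also
\begin{equation}\label{eqDegree}
d_L(\varphi,\eps):=\min\Big\{\deg r:\ \max_{[0,\Lambda]}|\varphi-r|\le\eps,\ \text{every pole of $r$ has distance}\ge L\text{ from }[0,\Lambda]\Big\},
\end{equation}
where $r$ ranges over complex rational functions and poles at infinity are allowed. Our main result, Theorem~\ref{thmMain}, has two parts. Firstly,
\begin{equation}\label{eqInformal}
Q_i(\varphi,\eps)\ \approx\ d_{L_i}(\varphi,\eps)\qquad\text{for every $\varphi$ and every $i$.}
\end{equation}
Secondly, one method, which we call Krylov sliding (KS), uses about $Q_i(\varphi,\eps)$ products with $A_i$ for all $i$ at once. Thus the complexities always separate, although the separate bound for a small term need not be small. The factor $\sqrt{L_i/\mu}$ in \eqref{eqAGS} is the cost of imitating a pole at $-\mu$ by poles at distance $L_i$. Table~\ref{tabRates} lists further consequences. We know of no earlier characterization of the separate complexities of \eqref{eqProblem}, even for $m=2$.

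The symbol $\approx$ hides powers of $\log(\kappa/\eps)$ in the counts, and powers of $\kappa\log(1/\eps)$ in the accuracy. Here $\kappa$ is about $\Lambda/L_1$ times the degree of a polynomial approximation of $\varphi$. The result is therefore one about high accuracy. Some loss in accuracy is unavoidable: for $\varphi(x)=\cos tx$ and $tL_1\le\eps<1$, one may ignore $A_1$, although $d_{L_1}$ grows linearly with $t\Lambda$.

Each direction of the proof has one main obstacle. For the upper bound, many systems with different shifts and right-hand sides must share their products with the large terms. We encode the systems at different frequencies of one recurrence. This idea is used in multi-frequency Helmholtz solvers \cite{WaveHoltz}, and we apply it recursively after M\"obius changes of variable. For the lower bound, we must show that such sharing is impossible between features of $\varphi$ that are more than $L_i$ apart. This is a direct-sum statement, and it is delicate because one query can probe all features at once. We prove it by a new resisting oracle. We also borrow the connection between divided differences and barycentric rational approximation \cite{AA}, expansions in Cauchy kernels on a hyperbolic lattice \cite{CR}, and the antiresonance produced by side-coupled oscillators \cite{MFK}.

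Section~\ref{secKS} describes the KS method and bounds its cost. Section~\ref{secLower} proves the matching lower bounds and the main theorem. Section~\ref{secApp} treats particular functions, and Section~\ref{secEnd} contains closing remarks.

\subsection*{Notation, assumptions and terminology}

Norms are Euclidean or spectral, and a product with a complex vector counts as two products. We write $\varphi[x,y]$ for the divided difference. We use the classical inequalities of Markov and Bernstein: if $p$ has degree $n$ and $|p|\le1$ on $[-1,1]$, then $|p'(x)|\le\min\{n^2,n/\sqrt{1-x^2}\}$ there, and $|p(\cos(\theta+\mathrm iy))|\le e^{n|y|}$. In particular, $|p(x)|\le(2|x|)^n$ for real $|x|\ge1$.

Let $0<\eps\le1/2$, and let $D\ge1$ be an integer such that $\varphi$ is within $\eps$ of a polynomial of degree at most $D$. Put
\begin{equation}\label{eqParam}
\kappa:=(D+2)\Lambda/L_1,\qquad \ell:=\lceil c_0\log_2(\kappa/\eps)\rceil,\qquad \eta:=2000\kappa^4\eps .
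\end{equation}
Constants $c,C$ and those in $\cO(\cdot)$ depend only on $m$, and $\tO(\cdot)$ hides a factor $\ell^{\cO(1)}$. A quantity is \emph{negligible} if it is at most $(\kappa\ell)^{\cO(1)}2^{-\ell}$. None of these constants depends on $c_0$, so we can fix $c_0$ such that every negligible quantity below is at most $\eps$. We assume $\eta\le1$, since otherwise the main theorem is trivial.

In the proofs we scale so that $\Lambda=1$. Up to Proposition~\ref{proLoad} we also replace $\varphi$ by its polynomial approximation, so that $\deg\varphi\le D$ and $|\varphi|\le2$ on $[0,1]$.

A point $E\in[0,1]$ is \emph{$\gamma$-rough} if no polynomial of degree at most $\ell$ is within $\eta$ of $\varphi$ on $[E-\gamma,E+\gamma]\cap[0,1]$. A $\gamma$-rough point is $\gamma'$-rough for all $\gamma'\ge\gamma$. Truncating a Taylor series gives the following test.
\begin{itemize}
\item[(T)] If, on that interval, $\varphi$ is within $\eta/2$ of a function that is analytic and bounded by $\kappa^{\cO(1)}$ on the disc $|z-E|\le2\gamma$, then $E$ is not $\gamma$-rough.
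\end{itemize}

\section{Krylov sliding for functions of a sum}\label{secKS}

The KS method expands $\varphi$ in resolvents, discards the terms that are not attached to rough points, and solves the remaining systems by a recursive procedure. We describe the method first and then analyze these steps in turn.

\subsection{The method}

Let $X(\theta):=(1-\cos\theta)/2$. For $T\in\{1,2,4,\ldots\}$, the \emph{nodes of scale $T$} are the numbers $w=e^{\mathrm i\theta-1/T}$ with $\theta=2\pi a/(4\ell T)$ and $a=0,\ldots,4\ell T-1$. For such a node put
\[
T_w:=T,\qquad x_w:=X(\theta),\qquad z_w:=X\Big(\theta+\frac{\mathrm i}T\Big)=-\frac{(1-w)^2}{4w},\qquad \delta_w:=\frac1T\Big(\frac1T+|\sin\theta|\Big).
\]
The nodes form a tree in which the parent of $(T,a)$ is $(T/2,\lfloor a/2\rfloor)$. The parent of each node of scale one is the \emph{root} $w=0$, for which $T_w:=1$ and $z_w=\delta_w:=\infty$.

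The \emph{$i$-anchor} of $w$ is the first $\omega$ on the path from $w$ to the root, $w$ included, with $\delta_\omega\ge16L_i$. For a set $W$ of nodes of scale $T$, define
\begin{equation}\label{eqLoad}
\load_i(W):=\sum_\omega T/T_\omega,
\end{equation}
where $\omega$ runs over the distinct $i$-anchors of the nodes in $W$.

Let $s:=2\ell+2$ and $\alpha:=8s$. Let $\chi$ be the convolution of the indicator of $[-\frac32,\frac32]$ with $s$ copies of the uniform density on $[-\frac1{2s},\frac1{2s}]$. Then $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. Write $\varphi(X(\theta))=\sum_{|n|\le D}a_ne^{\mathrm in\theta}$. Let $T_*$ be the least power of two with $T_*\ge\ell$, and let $\cT$ be the set of powers of two in $[T_*,D)$. Define polynomials $\varphi_*$ and $\varphi_T$ by multiplying $a_n$ by $\chi(n/T_*)$ and by $\chi(n/2T)-\chi(n/T)$, respectively. Then
\[
\varphi=\varphi_*+\sum_{T\in\cT}\varphi_T,\qquad\deg\varphi_*<4\ell,\qquad\deg\varphi_T<4T .
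\]
For $T\in\cT$, let $W_T$ be the set of nodes $w$ of scale $T$ for which $x_w$ is $\alpha^2\delta_w$-rough. For every node of scale $T$ put $c_w:=\varphi_T(z_w)/(4\ell T)$.

Finally, let $H_i:=A_i+\cdots+A_m$, $H_{m+1}:=0$, and
\[
S_{i,w}:=\big((1-w)^2I+4wH_i\big)^{-1},\qquad
Z_i:=\begin{pmatrix}2I-4H_i&-I\\ I&0\end{pmatrix},\qquad
b_\omega(\zeta):=\frac{\zeta-\bar\omega}{1-\omega\zeta}.
\]
Thus $4wS_{i,w}=(H_i-z_w)^{-1}$ for $w\ne0$. Direct multiplication gives
\begin{gather}
(I-wZ_i)^{-1}(y,y')=(u,\ y'+wu),\qquad u:=S_{i,w}(y-wy'),\label{eqCompanion}\\
\frac1{1-w\zeta}=\frac{1+\omega b_\omega(\zeta)}{(1-\bar\omega w)\,(1-\tilde w\,b_\omega(\zeta))},\qquad \tilde w:=\frac{w-\omega}{1-\bar\omega w}.\label{eqMobius}
\end{gather}

We split a set $W$ of nodes of scale $T$ into \emph{$i$-batches} with two properties. The $i$-anchors in a batch are either all equal to the root or are all nodes of one scale. The angles in a batch are at circular distance at least $C_1\ell/T$ from one another. Here $C_1$, like $C_2$ in Algorithm~\ref{algKS}, is a sufficiently large constant. Clearly $\cO(\ell^3)$ batches suffice.

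\begin{algorithm}[ht]
\caption{The Krylov sliding (KS) method}\label{algKS}
\begin{algorithmic}
\State Compute $u=\varphi_*(H)v$.
\For{$T\in\cT$}
\State Set $(u_w)=\textsc{MultiSolve}(1,W_T,(v)_{w\in W_T})$ and add $\sum_{w\in W_T}c_w(1-w^2)u_w$ to $u$.
\EndFor
\State Output $\operatorname{Re}u$.
\Statex
\Procedure{MultiSolve}{$i,W,(r_w)_{w\in W}$}\Comment{approximates all $S_{i,w}r_w$}
\State If $i=m+1$, return the vectors $r_w/(1-w)^2$.
\For{each $i$-batch of $W$, of scale $T$, with anchors $\Omega$ of scale $T'$}
\State Set $t_0=\lceil C_2\ell T/T'\rceil$, $U_\omega=b_\omega(Z_i)$ and $y^\omega_{t_0+1}=0$.
\State For $t=t_0,\ldots,0$, and for all $\omega\in\Omega$ together, compute
\begin{equation}\label{eqDrive}
y_t^\omega=U_\omega y_{t+1}^\omega+\textstyle\sum_{w}\tilde w^{\,t}(r_w,0),
\end{equation}
\State where $w$ runs over the nodes of the batch with anchor $\omega$.
\State Find $(\sigma_w)$ minimizing $\sum_{t\ge0}\|y_t^\omega-\sum_w\tilde w^{\,t}\sigma_w\|^2$, with $y_t^\omega=0$ for $t>t_0$.
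\State Let $u_w$ be the first block of $(I+\omega U_\omega)\sigma_w/(1-\bar\omega w)$.
\EndFor
\State Return $(u_w)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The matrices $U_\omega$ are applied in \emph{rounds}, each of which treats one vector for every $\omega\in\Omega$. By \eqref{eqCompanion}, a round needs one multiplication by $Z_i$ and one vector $S_{i,\omega}r_\omega$ for each anchor. For the root, $S_{i,\omega}=I$. Otherwise we start from $u_\omega=0$ and perform $\ell$ steps of
\begin{equation}\label{eqInner}
u_\omega\leftarrow S_{i+1,\omega}(r_\omega-4\omega A_iu_\omega),\qquad\omega\in\Omega .
\end{equation}
Each step is one call of $\textsc{MultiSolve}(i+1,\Omega,\cdot)$. All coefficients of the method depend only on $\varphi$, $\eps$ and the $L_i$.

\subsection{Convergence analysis}

We begin with the geometry of the nodes.

\begin{lemma}\label{lemGeom}
\begin{itemize}
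\item[(a)] For real $\theta,u$ and $T\ge1$,
$|X(\theta+\mathrm i/T)-X(u)|\ge\frac1{8T}\big(\frac1T+\max\{|\sin\theta|,|\sin u|\}\big)$.
In particular, $\operatorname{dist}(z_w,[0,1])\ge\delta_w/8$.
\item[(b)] If $w$ has angle $\theta$ and $t$ is real, then $|X(\theta-t/T_w)-x_w|\le\max\{1,t^2\}\delta_w$.
\item[(c)] An interval of length $\delta$ contains $x_w$ for $\cO(\ell)$ nodes of a given scale with $\delta_w\ge\delta/2$.
\item[(d)] Let $\omega$ be a node other than the root. If $w$ is its child, then $2\delta_w\le\delta_\omega\le6\delta_w$. If $w$ is any descendant, then their angles differ by at most $1/T_\omega$, and $|x_w-x_\omega|\le\delta_\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
We use $X(\theta)-X(u)=\sin\frac{\theta+u}2\sin\frac{\theta-u}2$. In (a) the two factors have moduli at least $\max\{|\sin\frac{\theta\pm u}2|,\frac1{2T}\}$. The sum of the two real sines in modulus is at least $\max\{|\sin\theta|,|\sin u|\}$, which gives (a). In (b) the product is at most $(|\sin\theta|+\frac{|t|}{2T})\frac{|t|}{2T}$.

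If $\theta,u\in[0,\pi]$ differ by at least $1/T$, the product has modulus at least $\frac cT(\frac1T+\sin\theta)$. Hence the angles in (c) lie in $\cO(1)$ arcs of length $1/T$, each holding $\cO(\ell)$ nodes. For (d), the angles of a child of scale $T$ and its parent differ by at most $1/T$, which gives the first claim. A descendant's angle differs from that of $\omega$ by less than $2\pi/(4\ell T_\omega)$, and (b) applies.
\end{proof}

The next lemma justifies the expansion used by the method. For $x=X(u)$ and $\zeta=e^{\mathrm iu}$, let
\begin{equation}\label{eqPoisson}
P_w(x):=\frac{1-w^2}{(1-w)^2+4wx}=\sum_{n\in\mathbb Z}w^{|n|}\zeta^n=\frac1{1-w\zeta}+\frac1{1-w/\zeta}-1 .
\end{equation}

\begin{lemma}\label{lemExpand}
We have $|c_w|=\cO(1)$, and on $[0,1]$
\[
\Big|\varphi-\varphi_*-\sum_{T\in\cT}\sum_{w\in W_T}c_wP_w\Big|=\cO(D\ell\eta).
\]
\end{lemma}

\begin{proof}
Fix $T$ and write $\varphi_T(z_w)=\sum_{|j|<4T}a_j'w^j$, where $a_j'=a_{-j}'$ and $|a_j'|\le2$. The average of $w^{j+|n|}$ over the nodes of scale $T$ vanishes unless $4\ell T$ divides $j+|n|$. The terms with $j=-|n|$ reproduce $\varphi_T$. Hence the sum of $c_wP_w$ over \emph{all} nodes of scale $T$ equals $\varphi_T+\cO(Te^{-4\ell})$.

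It remains to bound the omitted coefficients. The inverse Fourier transform of $\chi$ is
\[
K(t)=\frac{\sin(3t/2)}{\pi t}\Big(\frac{\sin(t/2s)}{t/2s}\Big)^s .
\]
Put $\Psi(t):=2K(2t+2\mathrm i)-K(t+\mathrm i)$. For a node $w$ of angle $\theta$,
\begin{equation}\label{eqCoefficient}
\varphi_T(z_w)=\int_{\mathbb R}\Psi(t)\,\varphi(X(\theta-t/T))\,dt,\qquad|\Psi(t)|\le C\min\{1,(2s/|t|)^s\}.
\end{equation}
The identity is checked on each $e^{\mathrm in\theta}$. It gives $|\varphi_T(z_w)|=\cO(\ell)$, so $|c_w|=\cO(1)$.

Suppose $w\notin W_T$. Then a polynomial $p$ of degree at most $\ell$ is within $\eta$ of $\varphi$ on $J:=[x_w-\alpha^2\delta_w,x_w+\alpha^2\delta_w]\cap[0,1]$. Since $\ell\le T$, we may replace $\varphi$ by $\varphi-p$ in the integral \eqref{eqCoefficient}. By Lemma~\ref{lemGeom}(b), the range $|t|\le\alpha$ contributes $\cO(\alpha\eta)$. For $|t|>\alpha$, the point $X(\theta-t/T)$ lies within $(t/\alpha)^2|J|$ of $x_w$, because $|J|\ge\min\{\alpha^2\delta_w,1\}$. There $|\varphi-p|\le5(6t^2/\alpha^2)^\ell$, so this range contributes at most
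\[
C\,6^\ell4^{-s}\int_{|t|>\alpha}(\alpha/t)^2dt=\cO(\alpha2^{-\ell}).
\]
Thus $|\varphi_T(z_w)|=\cO(\ell\eta)$. As $|P_w|=\cO(T)$, the omitted terms of scale $T$ total $\cO(T\ell\eta)$. Summing over $T$ completes the proof.
\end{proof}

We next analyze the inner procedure. The matrix $Z_i$ is orthogonally similar to a direct sum of bounded $2\times2$ blocks, each with eigenvalues $\zeta,\bar\zeta$ on the unit circle. On such a block, $g(Z_i)=g(\zeta)I+g[\zeta,\bar\zeta](Z_i-\zeta I)$. Hence, for $g$ analytic near the circle,
\begin{equation}\label{eqCalculus}
\|g(Z_i)\|\le C\max_{|\zeta|=1}\big(|g(\zeta)|+|g'(\zeta)|\big).
\end{equation}

\begin{proposition}\label{proSolve}
Let $W$ be a set of nodes of scale $T\le D$. Then $\textsc{MultiSolve}(i,W,\cdot)$ is a linear map at negligible distance from $\bigoplus_{w\in W}S_{i,w}$. It uses $\tO(\load_j(W))$ products with $A_j$ for each $j\ge i$, and none for $j<i$.
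\end{proposition}

\begin{proof}
We use downward induction on $i$. The case $i=m+1$ is immediate. Fix a batch $W'$ with anchors $\Omega$, and suppose first that the $U_\omega$ are applied exactly.

By Lemma~\ref{lemGeom}(d), $|1-\bar\omega w|$ is of order $1/T'$. Therefore
\begin{equation}\label{eqDepth}
1-|\tilde w|^2=\frac{(1-|w|^2)(1-|\omega|^2)}{|1-\bar\omega w|^2}\ge c\,\frac{T'}T ,
\end{equation}
and $|\tilde w|^{t_0}\le2^{-\ell}$ for large $C_2$. Also $\|U_\omega^n\|\le C(1+nT')$ by \eqref{eqCalculus}. Put $\sigma_w^*:=(I-\tilde wU_\omega)^{-1}(r_w,0)$. Unrolling \eqref{eqDrive} gives, for all $t\ge0$,
\[
\sum_w\tilde w^{\,t}\sigma_w^*-y_t^\omega=\sum_w\ \sum_{n\ge0:\ t+n>t_0}\tilde w^{\,t+n}U_\omega^n(r_w,0).
\]
If all $\|r_w\|\le1$, the norms of these differences have a negligible sum over $t$.

The sequences $(\tilde w^{\,t})_{t\ge0}$ have norms at least one. After normalization, the inner product of two of them has modulus
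\[
\frac{\sqrt{(1-|\tilde w|^2)(1-|\tilde w'|^2)}}{|1-\overline{\tilde w}\tilde w'|}
=\frac{1-e^{-2/T}}{|1-\bar ww'|}\le\frac C{T|\theta-\theta'|},
\]
where $|\theta-\theta'|$ is the circular distance of the angles. The equality is the invariance of the left side under automorphisms of the disc. By the separation within a batch, each off-diagonal row sum of the normalized Gram matrix is at most $C\log(4\ell T)/(C_1\ell)\le1/2$. Hence the least squares fit recovers each $\sigma_w^*$ with negligible error. By \eqref{eqMobius} and \eqref{eqCompanion}, $u_w-S_{i,w}r_w$ is then negligible.

Now consider the actual rounds. For an anchor other than the root, Lemma~\ref{lemGeom}(a) gives $\operatorname{dist}(z_\omega,[0,1])\ge2L_i$. So \eqref{eqInner} contracts by a factor $1/2$ toward its fixed point $S_{i,\omega}r_\omega$. By induction, a round applies a linear map at negligible distance from $\bigoplus_\omega U_\omega$. The number of rounds and the norms of $U_\omega^n$ for $n\le t_0+1$ are $(\kappa\ell)^{\cO(1)}$. Telescoping the powers shows that the total error remains negligible.

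For the cost, a batch needs $\tO(T/T')$ rounds. This includes its last step, since an anchor has at most $4\ell T/T'$ descendants of scale $T$. If the anchor is the root, a round uses $\cO(1)$ products with each $A_j$, $j\ge i$, and $\load_j(W')=T$. Otherwise a round uses $\cO(\ell|\Omega|)$ products with $A_i$, and $\load_i(W')=|\Omega|T/T'$. For $j>i$ it uses $\cO(|\Omega|)+\tO(\load_j(\Omega))=\tO(\load_j(\Omega))$ products with $A_j$. Since $L_j\ge L_i$, the sets $\Omega$ and $W'$ have the same $j$-anchors. Thus $(T/T')\load_j(\Omega)=\load_j(W')$. Summing over the batches gives the claim.
\end{proof}

We can now bound the cost of the KS method.

\begin{theorem}\label{thmKS}
Let $N_i:=1+\sum_{T\in\cT}\load_i(W_T)$. The KS method has error $\cO(D\ell\eta)$ and uses $\tO(N_i)$ products with $A_i$ for every $i$. Moreover, $d_{L_i}(\varphi,CD\ell\eta)=\tO(N_i)$.
\end{theorem}

\begin{proof}
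The first claim follows from Lemma~\ref{lemExpand} and Proposition~\ref{proSolve}. For the second, let $w\in W_T$ have $i$-anchor $\omega$. Expand \eqref{eqMobius} in powers of $\tilde w$. By \eqref{eqDepth}, on the unit circle $1/(1-w\zeta)$ is at negligible distance from a function $g(\zeta)$ that is a polynomial of degree $\cO(\ell T/T_\omega)$ in $b_\omega(\zeta)$. Then $g(\zeta)+g(1/\zeta)-1$ approximates $P_w$ by \eqref{eqPoisson}. It is a rational function of $x$ whose only pole is $z_\omega$, of order $\cO(\ell T/T_\omega)$. This pole has distance at least $2L_i$ from $[0,1]$. Nodes with the same anchor share their pole, so substitution into Lemma~\ref{lemExpand} gives total degree $\cO(\ell N_i)$.
\end{proof}

\section{Lower complexity bounds and optimality}\label{secLower}

In this section we show that no method can use many fewer than $N_i$ products with $A_i$. Fix $i$ and write $A:=A_i$, $L:=L_i$ and $B:=H-A$. The known matrix $B$ can be any matrix with $0\preceq B\preceq(1-L)I$. We suppose that some method has error at most $2\eps$ and uses $N$ products with $A$, where $1\le N\le D$.

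Our aim is to deduce that $\varphi$ has few rough points. For $n\ge1$, we call $\varphi$ \emph{$(n,L)$-sparse} if the following conditions hold.
\begin{itemize}
\item[(S1)] For $\gamma\ge L$, at most $n$ intervals of length $\gamma$ cover the $\gamma$-rough points.
\item[(S2)] For $\gamma\le L$, at most $n\gamma/L$ intervals of length $L$ cover the $\gamma$-rough points in $[5L,1-5L]$.
\item[(S3)] A point at distance $\rho\le5L$ from $\{0,1\}$ is not $\gamma$-rough for $\gamma=\sqrt{\rho L}/n+L/n^2$.
\end{itemize}
Condition (S2) is the direct-sum statement. It says that $k$ separated features of width $\gamma$ cost $kL/\gamma$ products.

\subsection{Unqueried directions}

We first turn a direction that the method has not queried into an approximation of $\varphi$.

\begin{lemma}\label{lemLoewner}
For each $B$ and unit vector $v$ there is a deterministic strategy, making $N$ queries to $A$, with the following property. If $\frac L4I\preceq A\preceq\frac{3L}4I$ and $p$ is orthogonal to the queries, then
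\begin{equation}\label{eqLoewner}
|p^T\varphi[x,H]v|\le32D^3\eps\|p\|/L\qquad\text{for all }x\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Append to the instance a block on which $v$ vanishes, $A=\frac L2I$, and $B$ is diagonal. Its eigenvalues form a grid in $[0,1-L]$ that contains both endpoints and has spacing at most $L/2$. Each has multiplicity $N+1$. Running the method on the enlarged instance, and projecting its queries, defines the strategy.

Let $\|p\|=1$, $\delta:=L/(4D^2)$ and $x\in[\delta,1-\delta]$. Write $x=a+b$ with $b$ in the grid and $a\in[\delta,L-\delta]$. Choose a unit vector $u$ in the appended eigenspace of $b$ that is orthogonal to all queries. For $|\tau|\le\delta$, the matrix
\[
A_\tau:=A+(a-L/2)uu^T+\tau(pu^T+up^T)
\]
has spectrum in $[0,L]$ and gives the same answers as $A$. So the output does not depend on $\tau$. The polynomial $g(\tau):=u^T\varphi(A_\tau+B)v$ has degree at most $D$ and $g(0)=0$. Hence $|g|\le4\eps$ on $[-\delta,\delta]$.

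Differentiating monomials and using $(A_0+B)u=xu$ gives $g'(0)=p^T\varphi[x,H]v$. Bernstein's inequality bounds this by $4\eps D/\delta=16D^3\eps/L$. Finally, $p^T\varphi[x,H]v$ is a polynomial in $x$ of degree less than $D$. By Markov's inequality, its maximum modulus on $[0,1]$ is at most twice that on $[\delta,1-\delta]$.
\end{proof}

\begin{lemma}\label{lemTransfer}
In Lemma~\ref{lemLoewner}, let $\|p\|\le2$ and $F(z):=p^T(z-H)^{-1}v$. Let $\gamma\ge\kappa^{-\cO(1)}$. Suppose that $F$ has no pole in $|z-E|<3\gamma$, and that $|F|\ge1/(12\sqrt\kappa)$ on $|z-E|\le2\gamma$. Then $E$ is not $\gamma$-rough.
\end{lemma}

\begin{proof}
Write $F(z)=\sum_\xi\nu_\xi/(z-\xi)$ over the distinct eigenvalues of $H$, so that $\sum|\nu_\xi|\le2$. Put $G(z):=\sum_\xi\varphi(\xi)\nu_\xi/(z-\xi)$. Since $\nu_\xi=0$ for $|\xi-E|<3\gamma$, the function $G/F$ is analytic and bounded by $48\sqrt\kappa/\gamma$ on the smaller disc. Moreover $\varphi(x)F(x)-G(x)=p^T\varphi[x,H]v$. By \eqref{eqLoewner}, $|\varphi-G/F|\le768\kappa^4\eps\le\eta/2$ at the points of $[0,1]$ in that disc. Now apply (T).
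\end{proof}

For wide features a constant matrix $A$ suffices.

\begin{lemma}\label{lemCoarse}
Condition (S1) holds with $n=120N$.
\end{lemma}

\begin{proof}
It suffices to rule out $k=2N+1$ points $E_1<\cdots<E_k$ that are $\gamma$-rough and $30\gamma$-separated. If they exist, then $\gamma\le1/60$ and $k\le\kappa$. Choose $\xi_j\in\{E_j\pm4\gamma\}\cap[L/2,1-L/2]$. Take $A=\frac L2I$, $H=\operatorname{diag}(\xi_j)$ and $v=k^{-1/2}(1,\ldots,1)$.

The projector $\Pi$ onto the orthogonal complement of the queries has trace greater than $k/2$. Hence $\Pi_{jj}\ge1/2$ for some $j$. The vector $p:=\Pi e_j/\Pi_{jj}$ has $p_j=1$ and $\sum_{a\ne j}p_a^2\le1$. For $|z-E_j|\le2\gamma$,
\[
\sqrt k\,|F(z)|\ge\frac1{6\gamma}-\Big(\sum_{a\ne j}\frac1{(24\gamma|a-j|)^2}\Big)^{1/2}\ge\frac1{12\gamma}.
\]
Lemma~\ref{lemTransfer} shows that $E_j$ is not $\gamma$-rough, a contradiction.
\end{proof}

Near the endpoints we use the classical single-oracle argument \cite{NY}, in its moment-matching form (compare \cite{Chewi,DEM}).

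\begin{lemma}\label{lemEdge}
On each interval $[b,b+L]\subseteq[0,1]$, $\varphi$ is within $2\eps$ of a polynomial of degree at most $2N$. Consequently, (S3) holds with $n=\cO(N+\ell)$.
\end{lemma}

\begin{proof}
Take $B=bI$, and suppose the first claim fails. By duality for best approximation, there are finitely supported probability measures $\mu_\pm$ on $[0,L]$ whose moments agree up to order $2N$, while their integrals of $\varphi(b+\cdot)$ differ by more than $4\eps$. Mixing in a little of a common measure, we may assume that they have the same support, of size greater than $N$. Their Jacobi matrices $J_\pm$ then share their first $N$ columns.

Let $A_\pm=VJ_\pm V^T$, where $V$ has orthonormal columns and first column $v$. Choose column $t+1$ after query $t$, orthogonal to the first $t$ queries. Choose the remaining columns orthogonal to all queries. Answer $t$ involves only the first $t$ columns of $J_\pm$, so the method cannot distinguish the two instances. But the numbers $v^T\varphi(A_\pm+B)v$ differ by more than $4\eps$, a contradiction.

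For (S3), consider by symmetry a point $\rho\le\min\{5L,1/2\}$, and put $L':=\min\{20L,1\}$. For $j=0,\ldots,r$, let $p_j$ be the polynomial just obtained on an interval of length $L$ containing all points of $[0,L']$ within $L/2$ of $jL'/r$. Then $|p_j|\le C^N$ on $[0,L']$. By Hoeffding's inequality,
\[
p(x):=\sum_j\binom rj(x/L')^j(1-x/L')^{r-j}p_j(x)
\]
is within $2\eps+C^Ne^{-r/800}$ of $\varphi$ on $[0,L']$. This is at most $3\eps$ for some $r=\cO(N+\ell)$. Let $n_1:=r+2N$. The polynomial $p$ is bounded by a constant inside the ellipse $\{L'X(\theta+\mathrm i/n_1)\}$. By Lemma~\ref{lemGeom}(a), this ellipse contains the disc about $\rho$ of radius $\frac18(L/n_1^2+\sqrt{\rho L}/n_1)$. Test (T) gives (S3) with $n=16n_1$.
\end{proof}

\subsection{A direct-sum bound for narrow features}

The usual resisting oracle hides one tridiagonal matrix. A direct sum of $k$ such matrices is no harder, because one query reveals the next vector of all of them. The following lemma uses the off-diagonal blocks to prevent this.

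\begin{lemma}\label{lemChains}
Let $\cP=\cP_1\oplus\cdots\oplus\cP_k$ be an orthogonal sum of spaces of sufficiently large dimension, let $f_{j,1}\in\cP_j$ be unit vectors, and put $\lambda:=1+\log_2k$. For every deterministic strategy making $N$ queries to a symmetric matrix on $\cP$, there are a symmetric matrix $\Gamma$ and orthonormal chains $f_{j,1},\ldots,f_{j,n_j}\in\cP_j$ such that:
\begin{itemize}
\item[(a)] $\|\Gamma\|\le4\lambda$, and $\Gamma$ vanishes on the orthogonal complement of the chains;
\item[(b)] the compression of $\Gamma$ to each chain is the adjacency matrix of a path;
\item[(c)] for some $j$, the length $n_j$ is even and at most $3+6N\lambda/k$, and $f_{j,n_j}$ is orthogonal to all queries made on $\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
We build the chains while answering the queries $q_1,\ldots,q_N$, starting from $\Gamma=0$. The last vector of a chain is its \emph{tip}. Every chain vector is assigned to one \emph{layer}, and a layer contains at most one vector of each chain.

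For a layer $\cL$, let $\Pi_t$ be the projector onto $\operatorname{span}\cL\cap\{q_1,\ldots,q_t\}^\perp$. A tip $f\in\cL$ is \emph{heavy at time $t$} if $f^T\Pi_tf<1/2$. We maintain that no tip is heavy at time $t-1$ when $q_t$ arrives. To \emph{advance} chain $j$ at time $t$, let $f$ be its tip. Choose a new unit tip $f'\in\cP_j$ orthogonal to the chain and to $q_1,\ldots,q_t$, and set
\begin{equation}\label{eqAdvance}
\Gamma\leftarrow\Gamma+pf'^T+f'p^T,\qquad p:=\Pi_{t-1}f/(f^T\Pi_{t-1}f).
\end{equation}
This preserves the first $t-1$ answers. The component of $p$ in $\cP_j$ is exactly $f$, so (b) is preserved. Adding $f'$ to a layer does not change $\Pi_1,\ldots,\Pi_t$ on the older vectors of that layer, and $\Pi_tf'=f'$.

\emph{The rule.} We keep a list $\cL_1,\cL_2,\ldots$ of open layers. Initially $\cL_1=\{f_{1,1},\ldots,f_{k,1}\}$. When $q_t$ arrives we do the following.
\begin{enumerate}
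\item Advance every chain whose tip is heavy at time $t$. If the old tip is in $\cL_a$, put the new one in $\cL_{a+1}$, opening that layer if necessary.
\item If $|\cL_{a+1}|>|\cL_a|/2$ for some $a$, take the least such $a$. Advance every chain that has a vector in $\cL_a$. Close $\cL_a$ and all later layers, and let the new tips form a new $\cL_a$.
\item Answer $\Gamma q_t$.
\end{enumerate}
After these steps no tip is heavy. Each open layer is at most half as large as its predecessor, so at most $\lambda$ layers are open. Each chain has one vector in every open layer up to the one containing its tip, and none in later layers. Hence $|\cL_{a+1}|$ is the number of vectors of $\cL_a$ that have been advanced in step 1.

\emph{Counting advances.} For a fixed layer, $\sum_{f\in\cL}(1-f^T\Pi_tf)$ is the codimension of the range of $\Pi_t$ in $\operatorname{span}\cL$. It is at most the number of queries received since the layer was opened, because earlier queries are orthogonal to the layer. A vector that has become heavy contributes more than $1/2$ from then on. So step 1 makes at most $2N\lambda$ advances in total.

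An execution of step 2 makes $|\cL_a|<2|\cL_{a+1}|$ advances. We charge them to the step 1 advances out of $\cL_a$, which is then closed. Altogether there are at most $6N\lambda$ advances. Thus some chain has at most $1+6N\lambda/k$ vectors. Advance it once or twice more, with $q_{N+1}:=0$ and each new tip in a layer of its own, so that its length is even. This gives (c).

\emph{The norm.} We use the triangular truncation bound \cite{KP}. If $\Pi^1\succeq\cdots\succeq\Pi^r$ are orthogonal projectors and $f_1,\ldots,f_r$ are orthonormal, then
\[
\Big\|\sum_a\Pi^af_af_a^T\Big\|\le1+\log_2r .
\]
To see this, let $b=\lceil r/2\rceil$ and subtract $\Pi^b\sum_{a\le b}f_af_a^T$, which has norm at most one. What remains is $\sum_{a<b}(\Pi^a-\Pi^b)f_af_a^T+\sum_{a>b}\Pi^af_af_a^T$. These two sums have the same form and at most $r/2$ terms each. Their ranges are orthogonal, and so are their row spaces, so induction applies.

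The denominators in \eqref{eqAdvance} are at least $1/2$. Hence the vectors $p$ from one layer form a matrix of norm at most $2\lambda$. Different layers are orthogonal and the vectors $f'$ are orthonormal. Therefore $\|\sum pf'^T\|\le2\lambda$, which proves (a).
\end{proof}

The off-diagonal blocks of $\Gamma$ can be as large as the diagonal ones, and they could destroy the spectral properties of a long path. We now choose $B$ so that, near the spectral point assigned to one chain, all other chains are almost frozen.

\begin{proposition}\label{proDirect}
Condition (S2) holds with $n=\cO(\ell^2N)$.
\end{proposition}

\begin{proof}
Let $E_1<\cdots<E_k$ be $\gamma$-rough, $8L$-separated points of $[5L,1-5L]$, with $k\ge1$. It suffices to prove $k=\cO(\ell^2N\gamma/L)$. These points are also $L$-rough, so $k\le120N$ by Lemma~\ref{lemCoarse}. Also $k\le\kappa$. Put
\[
\lambda:=1+\log_2k,\quad\nu:=3+\frac{6N\lambda}k=\cO\Big(\frac{N\lambda}k\Big),\quad\beta:=\frac L{16\lambda},\quad R:=256\nu\lambda L,\quad\gamma_0:=\frac{L^2}{12R}.
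\]
We will show that some $E_j$ is not $\gamma_0$-rough. Then $\gamma>\gamma_0\ge ckL/(N\lambda^2)$, as required.

\emph{The instance.} Let $\mathcal N_j:=\{a\ne j:|E_a-E_j|\le R\}$. Let $G_j$ be the symmetric arrowhead matrix with diagonal $(g_j,(E_a)_{a\in\mathcal N_j})$, whose off-diagonal entries equal $L$ in the first row and column and vanish elsewhere. The Schur complement of $z-G_j$ on the first coordinate is $h_j(z)=z-g_j-\sum_{a\in\mathcal N_j}L^2/(z-E_a)$. Choose $g_j$ so that $h_j(E_j)=0$. Then
\begin{equation}\label{eqArrow}
h_j(z)=(z-E_j)\Big[1+\sum_{a\in\mathcal N_j}\frac{L^2}{(E_j-E_a)(z-E_a)}\Big].
\end{equation}
Suppose $z$ is real or lies within $L$ of one of the $k$ points. By Cauchy--Schwarz and the separation, the terms of the sum with $|z-E_a|\ge4L$ have total modulus at most $\pi^2/(64\sqrt3)<1/10$. The eigenvalues of $G_j$ are the zeros of $h_j$, so they lie within $4L$ of the $k$ points and hence in $[L,1-L]$. Thus
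\[
B:=\bigoplus_j\big(G_j-\tfrac L2I\big)\otimes I_d
\]
is admissible. Take $d$ large, let $\cP_j$ be the span of the first coordinates of the copies of $G_j$, and put $v:=k^{-1/2}\sum_jf_{j,1}$.

Let $A:=\frac L2I+\beta\Gamma$, where $\Gamma$ is extended by zero outside $\cP$. The strategy of Lemma~\ref{lemLoewner} induces a strategy for querying $\Gamma$, and we choose $\Gamma$ by Lemma~\ref{lemChains}. Then $\|\beta\Gamma\|\le L/4$. Let $j$ be the index in part (c) of that lemma, and put $p:=f_{j,n_j}$. Eliminating the coordinates outside $\cP$ gives
\[
F(z)=p^T(z-H)^{-1}v=p^T\big(h(z)-\beta\Gamma\big)^{-1}v,
\]
where $h(z)$ acts as $h_a(z)$ on $\cP_a$. We may restrict this formula to the span of the chains, which is invariant.

\emph{Estimating $F$.} Let $0<|z-E_j|\le3\gamma_0=L^2/(4R)$. Formula \eqref{eqArrow} gives
\begin{equation}\label{eqFrozen}
|h_j(z)|\le L^2/R,\qquad|h_a(z)|\ge\tfrac12\max\{R,|E_a-E_j|\}\quad(a\ne j).
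\end{equation}
Indeed, if $|E_a-E_j|>R$, the bracket in $h_a$ is within $1/10$ of one. Otherwise its term with index $j$ has modulus at least $4R/|E_a-E_j|\ge4$ and dominates the rest.

Let the subscript $o$ denote the span of the chains other than $j$. By \eqref{eqFrozen}, $\|h_o^{-1}\|\le2/R$. Hence $\|(h_o-\beta\Gamma_{oo})^{-1}y\|\le2\|h_o^{-1}y\|$ for all $y$. Moreover,
\[
\|h_o^{-1}v_o\|^2\le\frac8k\int_0^\infty\frac{dt}{\max\{R,8Lt\}^2}=\frac2{kLR}.
\]
Let $\Gamma_{jj}$ be the path matrix of chain $j$. Eliminating the other chains gives
\[
\sqrt k\,F(z)=p^T(V-\beta\Gamma_{jj})^{-1}(f_{j,1}+y),\qquad
\|V\|\le\frac{2L^2}R=\frac\beta{8\nu},\qquad\|y\|\le\sqrt{\frac LR}\le\frac1{16\sqrt\nu},
\]
where $V=h_jI-\beta^2\Gamma_{jo}(h_o-\beta\Gamma_{oo})^{-1}\Gamma_{oj}$ and $y=\sqrt k\,\beta\Gamma_{jo}(h_o-\beta\Gamma_{oo})^{-1}v_o$.

The adjacency matrix of a path with an even number of vertices is invertible. Its inverse has entries in $\{0,\pm1\}$, and the entry joining the two ends is $\pm1$. So $\Gamma_{jj}^{-1}$ has norm at most $\nu$ and columns of norm at most $\sqrt\nu$. It follows that $\|p^T(V-\beta\Gamma_{jj})^{-1}\|\le8\sqrt\nu/(7\beta)$. The resolvent identity then yields
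\[
\big|\beta\sqrt k\,|F(z)|-1\big|\le\tfrac17+\tfrac1{14}.
\]
Thus the rational function $F$ has no pole in $|z-E_j|<3\gamma_0$, and $|F|\ge1/(2\beta\sqrt k)$ there. By Lemma~\ref{lemTransfer}, $E_j$ is not $\gamma_0$-rough.
\end{proof}

\subsection{The main theorem}

We have shown that $\varphi$ is $(\cO(\ell^2N),L)$-sparse. The next proposition connects this property with the cost of the KS method.

\begin{proposition}\label{proLoad}
If $\varphi$ is $(n,L_i)$-sparse, then $N_i=\tO(n)$ in Theorem~\ref{thmKS}.
\end{proposition}

\begin{proof}
Write $L=L_i$. The load is subadditive, $|\cT|=\cO(\ell)$, and $D^{-2}\le\delta_w\le2$. So it suffices to treat the nodes of one $W_T$ with $\delta/2<\delta_w\le\delta$ for a fixed $\delta$. Their points $x_w$ are $\gamma$-rough for $\gamma:=\alpha^2\delta$.

A node with $\delta_w\ge16L$ is its own anchor. By (S1) and Lemma~\ref{lemGeom}(c), there are $\cO(\ell\alpha^2n)$ such nodes.

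For any other node $w$, the anchor $\omega$ is the root or satisfies $16L\le\delta_\omega<96L$. Lemma~\ref{lemGeom}(d) gives
\begin{equation}\label{eqAnchor}
T/T_\omega\le96L/\delta_w,\qquad T_\omega^{-2}\le96L .
\end{equation}
For the root, apply that lemma to the ancestor of scale one. By parts (c) and (d), the nodes whose $x_w$ lie in one interval of length $L$ have $\cO(\ell^2)$ anchors in all.

By (S1) and (S2), the points $x_w\in[5L,1-5L]$ are covered by at most $2n\gamma/L$ such intervals. Their load is $\cO(\ell^2\cdot n\gamma/L\cdot L/\delta)=\cO(\ell^2\alpha^2n)$.

Finally, let $x_w$ have distance $\rho\le5L$ from $\{0,1\}$, and put $t:=T\sqrt L$. Then $\delta_w\le L/t^2+2\sqrt{\rho L}/t$. Since $x_w$ is $\alpha^2\delta_w$-rough, (S3) forces $t<2\alpha^2n$. By \eqref{eqAnchor}, $T/T_\omega=\cO(\alpha^2n)$. These nodes have $\cO(\ell^2)$ anchors, which completes the proof.
\end{proof}

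We now return to a general continuous function.

\begin{theorem}\label{thmMain}
Fix $m\ge2$. Let $\varphi:[0,\Lambda]\to[-1,1]$ be continuous, let $\kappa$ and $\ell$ be given by \eqref{eqParam}, and put $\eps':=C\kappa^5\ell\eps$ for a suitable constant $C$.
\begin{itemize}
\item[(a)] For every $i$,
\[
d_{L_i}(\varphi,\eps')=\tO\big(1+Q_i(\varphi,\eps)\big)\qquad\text{and}\qquad Q_i(\varphi,2\eps)=\cO\big(\ell\,d_{L_i}(\varphi,\eps)\big).
\]
\item[(b)] The KS method computes $\varphi(H)v$ with error at most $\eps'$. It uses $\tO(1+Q_i(\varphi,\eps))$ products with $A_i$, simultaneously for $i=1,\ldots,m$.
\end{itemize}
\end{theorem}

\begin{proof}
A method with error $\eps$ for $\varphi$ has error $2\eps$ for its polynomial approximation, and $Q_i(\varphi,\eps)\le D$. Take $N=\max\{1,Q_i(\varphi,\eps)\}$. By Lemmas~\ref{lemCoarse} and \ref{lemEdge} and Proposition~\ref{proDirect}, the polynomial is $(\cO(\ell^2N),L_i)$-sparse. The sets $W_T$ do not depend on $i$. Hence Proposition~\ref{proLoad} and Theorem~\ref{thmKS} give (b) and the first half of (a).

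For the second half, let $r$ attain $n:=d_{L_i}(\varphi,\eps)\le D$. The case $n=0$ is trivial. List the poles with multiplicity as $z_j=-(1-w_j)^2/(4w_j)$, where $|w_j|<1$ and $w_j=0$ represents infinity. Their distance from $[0,1]$ implies $1-|w_j|\ge cL_i$. By partial fractions, $r(X(u))=g(e^{\mathrm iu})+g(e^{-\mathrm iu})$, where $g(\zeta)$ is a polynomial of degree at most $n$ divided by $\prod_j(1-w_j\zeta)$. The normalized $L^2$ norm of $g$ on the circle is at most $\max|r|\le2$.

With $w_{n+1}:=0$, the space of such functions has the orthonormal Takenaka--Malmquist basis \cite{Walsh}
\[
\frac{\sqrt{1-|w_j|^2}}{1-w_j\zeta}\prod_{a<j}b_{w_a}(\zeta),\qquad j=1,\ldots,n+1 .
\]
The coefficients of $g$ in this basis are at most two in modulus. Since $g(Z_1)+g(Z_1^{-1})=r(H)\oplus r(H)$, and $Z_1^{-1}$ is $Z_1$ with its block rows and columns exchanged, \eqref{eqCompanion} yields $r(H)v$ from $\cO(n)$ products with $H$ and $\cO(n)$ systems with the matrices $H-z_j$.

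Solve each system by a Neumann series about the known matrix $H-A_i+\frac{L_i}2I-z_j$. Its ratio is at most $1/2$, so $\ell$ products with $A_i$ give a negligible error. By \eqref{eqCalculus}, every product of consecutive factors $b_{w_a}(Z_1^{\pm1})$ has norm $\cO(n/L_i)$. Hence the accumulated error is negligible, and the real part of the result is within $2\eps$ of $\varphi(H)v$.
\end{proof}

\section{Application to first-order methods and matrix functions}\label{secApp}

We now evaluate the complexities of several functions. Two of them describe optimization methods applied to $x^THx/2$ from the starting point $v$, with stepsize $1/\Lambda$. The $k$-th iterate of the gradient method corresponds to $(1-x/\Lambda)^k$. The $k$-th iterate of Nesterov's method
\[
x_{t+1}=(I-H/\Lambda)\Big(x_t+\frac{t-1}{t+2}(x_t-x_{t-1})\Big),\qquad x_0=x_{-1}=v,
\]
corresponds to
\begin{equation}\label{eqNesterov}
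\varphi(x)=\frac{2\sigma^{k+1}\mathsf P_k'(\sigma)}{k(k+1)},\qquad\sigma:=\sqrt{1-x/\Lambda}.
\end{equation}
Here $\mathsf P_k$ is the Legendre polynomial, and the formula follows from the recurrence $t\mathsf P_{t+1}'=(2t+1)\sigma\mathsf P_t'-(t+1)\mathsf P_{t-1}'$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|l|}
\hline
&Task&$\varphi(x)$&Products with $A_i$\\\hline
1&minimization, sampling, gradient flow&$(1+\frac x\mu)^{-1}$, $(1+\frac x\mu)^{-1/2}$, $e^{-x/\mu}$&$\sqrt{L_i/\mu}$\\\hline
2&iterate of the gradient method&$(1-x/\Lambda)^k$&$1+\sqrt{kL_i/\Lambda}$\\\hline
3&iterate of Nesterov's method&\eqref{eqNesterov}&$\sqrt k+k\sqrt{L_i/\Lambda}$\\\hline
4&filter with $k$ transitions of width $\mu$&$\tanh\big(\frac\Lambda{k\mu}\cos\frac{k\pi x}\Lambda\big)$&$\min\{kL_i,\Lambda\}/\mu$\\\hline
5&Schr\"odinger and wave propagation&$\cos(kx/\Lambda)$, $\cos(k\sqrt{x/\Lambda})$&$k$\\\hline
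\end{tabular}
\caption{Separate complexities up to logarithmic factors. Here $k\ge1$ is an integer and $0<\mu\le L_1$. In row 4, $k\mu\le\Lambda$.}\label{tabRates}
\end{table}

\begin{corollary}\label{corRates}
Let $\kappa_0:=2k\Lambda/\mu$, where $k:=1$ or $\mu:=L_1$ if that parameter is absent. Suppose $\eps\le\kappa_0^{-C}$ for a sufficiently large constant $C$. Up to powers of $\log(1/\eps)$, the counts in Table~\ref{tabRates} are necessary for error $\eps$, and they are attained for all $i$ simultaneously.
\end{corollary}

\begin{proof}
Take $\Lambda=1$ and write $L=L_i$. Each function is analytic and bounded within distance $\kappa_0^{-\cO(1)}$ of $[0,1]$. So we may take $D=\kappa_0^{\cO(1)}\log(1/\eps)$, and the loss in accuracy affects only logarithmic factors. For the upper bounds we use Theorem~\ref{thmKS} and Proposition~\ref{proLoad}.

\emph{Rows 1 and 2.} In row 2 let $\mu$ stand for $1/k$. The function is bounded by a constant on the disc about $E$ of radius $(E+\mu)/2$. By (T), a $\gamma$-rough point satisfies $E+\mu<4\gamma$. This gives (S1)--(S3) with $n=\cO(1+\sqrt{L/\mu})$. Conversely, $\varphi$ drops by a constant on $[0,\mu]$. For $\mu\le L$, Lemma~\ref{lemEdge} and Markov's inequality on $[0,L]$ give $N\ge c\sqrt{L/\mu}$.

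\emph{Row 5.} A polynomial of degree $\cO(k+\ell)$ gives the upper bound. The function takes the values $\pm1$ alternately at $\Omega(k)$ points. The real part of a rational function of degree $d$ changes sign at most $2d$ times, so Theorem~\ref{thmMain}(a) gives the lower bound.

\emph{Row 3.} Here we may take $D=k$, and $|\varphi(x)|\le(1-x)^{k/2}\le\eps$ for $x\ge2\ell/k$. Hence a node of $W_T$ has $x_w\le2\ell/k+\alpha^2\delta_w$, and its angle is within $\tO(k^{-1/2}+1/T)$ of zero. An anchor contributes to the load at most its number of descendants of scale $T$. By \eqref{eqAnchor} and Lemma~\ref{lemGeom}(d), these descendants have angles within $\tO(k^{-1/2}+1/T+\sqrt L)$ of zero. Each descends from $\cO(\ell)$ anchors, so $N_i=\tO(\sqrt k+k\sqrt L)$.

For the lower bound, the $j$-th largest zero of $\mathsf P_k$ is $\cos\theta_j$ with $\theta_j$ of order $j/k$. At these zeros $\mathsf P_k'$ alternates in sign. It has modulus at least one there, because the Gauss weights $2/((1-\sigma^2)\mathsf P_k'(\sigma)^2)$ sum to two. Thus, for large $k$, $\varphi$ alternates with amplitude at least $ck^{-2}$ at $\Omega(\sqrt k)$ points of $[0,1/k]$. This gives the term $\sqrt k$ as in row 5. Also $\varphi$ falls from one to zero within $[0,Ck^{-2}]$, which gives $k\sqrt L$ as in row 1.

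\emph{Row 4.} Let $\rho(E)$ be the distance from $E$ to the $k$ zeros of the cosine. The function is analytic and bounded on the disc about $E$ of radius $c(\mu+\rho(E))$. So $\gamma$-rough points exist only for $\gamma\ge c\mu/2$, and they lie within $C\gamma$ of the zeros. This gives (S1)--(S3) with $n=\cO(\min\{kL,1\}/\mu)$.

Conversely, $\varphi$ changes by at least $2\tanh1$ across an interval of length $\mu$ centered at a zero. Put $\gamma:=C\ell\mu$. We may assume $\gamma\le1/4$, since otherwise the claimed count is logarithmic. By Bernstein's inequality, every zero in $[1/4,3/4]$ is $\gamma$-rough. If $L<1/20$, covering these zeros takes $\Omega(\min\{k,1/L\})$ intervals of length $L$. Lemma~\ref{lemCoarse} and Proposition~\ref{proDirect} then give $\ell^3N\ge c\min\{kL,1\}/\mu$. If $L\ge1/20$, Lemma~\ref{lemEdge} and Bernstein's inequality give $N\ge c/\mu$.
\end{proof}

Row 1 extends the rates \eqref{eqAGS} to other functions, and its upper bounds can also be obtained by solving a few shifted systems one at a time. Row 3 distinguishes the guarantee of Nesterov's method from its iterate. The method of \cite{LO} matches the guarantee after $k$ steps with $\cO(1+k\sqrt{L_1/\Lambda})$ expensive gradients. Reproducing the iterate itself costs about $\sqrt k$ more, and this extra cost is necessary. Row 4 shows the role of the restriction on the poles in \eqref{eqDegree}: the number of transitions and their sharpness multiply.

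For undamped momentum, the lower bound can be made free of logarithms. The recurrence $x_{t+1}=x_t-\frac4\Lambda Hx_t+(x_t-x_{t-1})$, with $x_0=v$ and $x_1=(I-2H/\Lambda)v$, produces the Chebyshev polynomial $\varphi(x)=\cos(k\arccos(1-2x/\Lambda))$ after $k$ products with each matrix.

\begin{corollary}\label{corNoSkip}
For this $\varphi$ and $\eps<L_i/(16\Lambda k^3)$,
\[
Q_i(\varphi,\eps)\ge k\big(1-\sqrt{L_i/\Lambda}\big)-1 .
\]
\end{corollary}

\begin{proof}
Let $\Lambda=1$ and $L=L_i$. The polynomial has $r\ge k(1-\sqrt L)-1$ zeros $\xi_1,\ldots,\xi_r$ in $[L/4,1-L/4]$, and $|\varphi'(\xi_j)|\ge2k$. Choose diagonal $A$ and $B$ with $\frac L4I\preceq A\preceq\frac{3L}4I$ and $H=\operatorname{diag}(\xi_j)$. Let $v=r^{-1/2}(1,\ldots,1)$. With fewer than $r$ queries, some unit vector $p$ is orthogonal to all of them, and $|p_j|\ge r^{-1/2}$ for some $j$. Since $\varphi[\xi_j,\xi_a]=0$ for $a\ne j$,
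\[
|p^T\varphi[\xi_j,H]v|=|p_j\varphi'(\xi_j)|/\sqrt r\ge2 .
\]
This contradicts \eqref{eqLoewner} with $D=k$, whose proof does not use the assumption $\eta\le1$.
\end{proof}

\section{Conclusion}\label{secEnd}

We have shown that, for any function of a sum of positive semidefinite matrices, each oracle can be used about as rarely as if all the other matrices were known. The resulting count is the degree of rational approximation with poles kept at a distance equal to the norm bound of that term. This identifies the tasks for which sliding yields savings. It also shows that for oscillatory tasks, at high accuracy, almost nothing can be skipped.

Several questions remain open. Our lower bounds concern deterministic methods, and we do not know the randomized complexity, particularly in row 4 of Table~\ref{tabRates}. The loss in accuracy leaves the regime of large $\eps$ unresolved. The logarithmic factors have not been optimized and their exponents grow with $m$. The KS method has been analyzed only in exact arithmetic and has not been tested numerically.

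\end{document}
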